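# Two-Stage Submodular Optimization Under $p$ Matroid Constraints: A Guarantee Above $1/p$ and a Nearly Matching Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placing sensors once and scheduling them separately in every system state leads to two-stage submodular optimization (TSSO). When each schedule obeys $p$ matroid constraints, the known worst-case guarantees lie below $1/p$ at every curvature, and the separate-curvature bound of Long et al. carries an uncontrolled error term. This work gives a randomized polynomial-time algorithm whose guarantee, for large $p$, is $1/(p-\Omega(\sqrt p))$ on all monotone submodular sub-functions. It also proves that the guarantee $1/(p-p^{0.94})$ is NP-hard for all large $p$, even with modular sub-functions and partition matroids shared by all states. Unless NP = RP, the optimal guarantee is therefore $(1+o(1))/p$ at every curvature, with a second-order term whose exponent lies between $1/2$ and $0.94$.

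## I. Introduction

Dynamic thermal rating sensors reveal spare capacity on transmission lines and can reduce the risk of cascading failure. Only a limited number can be installed, and the best subset to operate changes with the system state. Long et al. [1] modeled the joint choice of placement and schedules as TSSO, a problem introduced by Balkanski et al. [2].

Most solving methods for TSSO are variants of the replacement greedy algorithm of Stan et al. [3]. Yang et al. [4] extended it to $p$ matroid constraints, and Li et al. [5] refined the guarantee using curvature. All of these guarantees are below $1/p$. Theorem 3 of [1] has a larger leading term, but it includes an error term for which no bound is given.

In one-stage optimization, local search beats $1/p$ by a constant factor [6]–[9]. For instance, Feldman and Ward [8] obtain $1/(0.819p+O(\sqrt p))$ for monotone submodular functions. These methods may try any element free of charge, whereas in TSSO a schedule can use only the elements of a placement shared by all states. The one-stage hardness result of [10] transfers to TSSO, but excludes only guarantees above roughly $12/p$. This leaves open whether TSSO admits a guarantee above $1/p$, and by how much.

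This paper addresses both questions. The contributions are:

1) We give an algorithm with expected guarantee $1/(p+20-\sqrt p/4800)$ for $p\ge10^6$ (Theorem 2). It needs no curvature assumption, has no error term, and runs in time polynomial in the input size and in $p$.

2) We prove that $1/(p-p^{0.94})$ is NP-hard for all large $p$, even at curvature zero (Theorem 4 and Corollary 2). The algorithm is thus asymptotically optimal, and the constant-factor gains of one-stage optimization do not extend to two stages.

The improvement is asymptotic in $p$. With our unoptimized constants, it exceeds the earlier worst-case guarantees for $p\ge10^{10}$. We claim no improvement for small $p$, including the case $p=1$ used in the experiments of [1].

## II. Preliminaries

### A. Two-stage submodular optimization

Let $N$ be a ground set of $n$ elements. Write $f(Q\mid A)=f(A\cup Q)-f(A)$, and write $A+a$ and $A-a$ for adding and removing an element. For a vector $x$, put $x(Q)=\sum_{a\in Q}x_a$.

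**Definition 1.** A TSSO instance has a budget $k\ge1$ and $m$ states. State $i$ has a monotone submodular sub-function $f_i$ with $f_i(\emptyset)=0$. Its feasible schedules form the family $\mathcal I_i$ of common independent sets of $p$ matroids on $N$. The goal is to find a placement $S$ with $|S|\le k$, together with schedules, maximizing

$$F(S)=\frac1m\sum_{i=1}^m\max\{f_i(T):T\subseteq S,\ T\in\mathcal I_i\}.$$

Functions and matroids are given by value and independence oracles. Let $S^*$ be an optimal placement and let $F_1=\max_aF(\{a\})$. Feasibility of singleton placements and submodularity of the $f_i$ give

$$F_1\le F(S^*),\qquad F(S)\le|S|F_1\quad\text{for all }S\subseteq N.\tag{1}$$

### B. Curvature

**Definition 2.** The curvature of $f$ is $1-\min_a f(a\mid N-a)/f(\{a\})$, where the minimum is over elements with $f(\{a\})>0$.

Put $\alpha_p=(1-e^{-p})/p$. The guarantee of [4] is $\alpha_{p+1}$. For curvature at most $\kappa$, the guarantee of [5] is

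$$(1-\kappa)\alpha_p+\kappa\alpha_{p+1}.\tag{2}$$

Theorem 3 of [1] states the ratio

$$1-\kappa_1+\kappa_1\alpha_p+\mathrm{err},\tag{3}$$

where $\kappa_1$ is a curvature computed on part of the ground set. The term $\mathrm{err}$ depends on the run and on the optimal schedules.

### C. Cited tools

**Lemma 1.** ([11]) Let $\mathcal X\subseteq[0,1]^n$ be closed and convex, with $x^1\in\mathcal X$. Let $x^{\tau+1}$ be the Euclidean projection of $x^\tau+\eta\lambda^\tau$ onto $\mathcal X$, where $\eta>0$ and the $\lambda^\tau$ are arbitrary vectors. Then every $x^*\in\mathcal X$ satisfies

$$\sum_{\tau=1}^L\langle\lambda^\tau,x^*-x^\tau\rangle\le\frac n{2\eta}+\frac\eta2\sum_{\tau=1}^L\|\lambda^\tau\|_2^2.$$

A *$q$-ary label cover* instance is a regular $q$-uniform hypergraph $(V,\mathcal E)$ with maps $\pi_{E,v}:\Sigma\to\Sigma'$ for $v\in E\in\mathcal E$. A labeling $\sigma:V\to\Sigma$ satisfies $E$ *strongly* if the $q$ values $\pi_{E,v}(\sigma(v))$ all agree, and *weakly* if some two of them agree.

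**Lemma 2.** ([12, Prop. 3.2]) For fixed $q\ge2$ and $\delta>0$, there is a constant alphabet size $|\Sigma'|$ for which it is NP-hard to distinguish:

- YES: some labeling strongly satisfies every hyperedge.
- NO: no labeling weakly satisfies more than a $\delta$ fraction of the hyperedges.

**Lemma 3.** ([13]) For all sufficiently large $z$, the interval $[z-z^{0.525},z]$ contains a prime.

## III. Test-and-Price Solving Algorithm

The algorithm draws a placement at random from a vector $x$. Each state inspects the draw one element at a time, builds a schedule, and quotes a price for every element. The prices are then used to update $x$.

Several ingredients come from one-stage optimization. Following greedy by exchanges of large relative gain is due to Chandra and Halldórsson [14]. Two-for-one matroid exchanges appear in [6]–[8], and weights frozen at insertion appear in [15]. The additional task here is to account for exchanges whose elements were not placed, and the prices do this.

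Throughout this section and the Appendix, $p\ge10^6$ and

$$h=\lfloor\sqrt p/24\rfloor\ge41,\qquad s=p-2h,\qquad d=25/p.$$

### A. Solving algorithm design

Fix one state, with sub-function $f$, matroids $M_1,\dots,M_p$, closure operators $\mathrm{cl}_j$ and feasible family $\mathcal I$. Given $x\in[0,1]^N$, let $R$ contain each element $a$ independently with probability $x_a$.

The routine maintains the set $U$ of untested elements, the schedule $T$, and the set $A\supseteq T$ of all elements ever inserted. Put $v(a)=f(a\mid A)$.

- To *test* $a$ is to remove it from $U$ and learn whether it is present in $R$.
- To *insert* $a$ is to fix its weight $w(a)=v(a)$ permanently and then add it to $T$ and $A$.

For $Z\subseteq A$, write $Z_\theta=\{a\in Z:w(a)\ge\theta\}$. At all times,

$$f(A)=w(A),\qquad f(T)\ge w(T),\tag{4}$$

where the inequality follows from submodularity.

*Exchanges.* Let $Q\subseteq U$ have one or two elements, and let $Z\subseteq T$. Define $c_j(Q,Z)$ as the least weight of a set $D\subseteq Z$ such that $(Z\setminus D)\cup Q$ is independent in $M_j$, or as $\infty$ if there is no such set. Put $c(Q,Z)=\sum_jc_j(Q,Z)$ and

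$$\mathrm{cost}(Q)=\min\Big\{c(Q,T),\ \min_{t\in T}\big[w(t)+c(Q,T-t)\big]\Big\}.$$

Call $Q$ *profitable* if $f(Q\mid A)>0$ and $\mathrm{cost}(Q)\le0.8f(Q\mid A)$. To *execute* $Q$ is to delete from $T$ the elements that realize this cost and then insert the elements of $Q$ in turn. This keeps $T\in\mathcal I$. The *partners* of $a\in U$ are

$$P(a)=\{b\in U-a:\{a,b\}\text{ is profitable}\}.$$

*Pricing program.* The following objects are computed after all tests. For $t\in T$ with $w(t)>0$, put

$$H_t=T_{0.1w(t)}-t,\qquad K_t=\{a\in U:v(a)\ge0.9w(t),\ c(\{a\},T-t)<0.1w(t)\}.$$

The *$j$-th color* of $a\in K_t$ is the flat $\chi_j(a)=\mathrm{cl}_j(H_t+a)$. Let $X(a,b)$ count the indices $j$ with $\chi_j(a)=\chi_j(b)$. Let $\mathcal C_t$ be the convex cone of pairs $(\mu,y)\ge0$, with $y$ supported on $K_t$, that satisfy $y(K_t)=s\mu$ and, for all $a\in K_t$ and all $j$,

$$y(\{b:\chi_j(b)=\chi_j(a)\})\le\mu,\tag{5}$$

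$$\sum_by_bX(a,b)\ge(p-6h)\mu-2y(P(a)),\tag{6}$$

$$\sum_by_bX(a,b)\big(X(a,b)-1\big)\le p\mu/4+16p\,y(P(a)).\tag{7}$$

The Appendix shows that whenever the greedy analysis is nearly tight at $t$, the competing schedule contains a set $B$ with $(1,\mathbf 1_B)\in\mathcal C_t$.

**Algorithm 1** (schedule and prices for one state)

1) Discard every $a$ with $\{a\}\notin\mathcal I$ and give it price $0$. Let $U$ consist of the other elements, and set $T=A=\emptyset$.

2) While some $a\in U$ has $T+a\in\mathcal I$ and $v(a)>0$, test such an element with largest $v(a)$. Insert it if it is present.

3) While one of the following moves is available, perform it.
   - *Single move.* Take a profitable $\{a\}$. Test $a$, and execute $\{a\}$ if $a$ is present.
   - *Pair move.* Take $a\in U$ with $x(P(a))\ge d$, record $P(a)$, and test $a$. If $a$ is present, test the recorded partners in turn. At the first present partner $b$, if any, execute $\{a,b\}$ and end the move.

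4) For each $t\in T$ with $w(t)>0$, maximize $\mu$ subject to $(\mu,y)\in\mathcal C_t$ and $y\le x$. For the optimum found, set $C_t=\{a\in K_t:y_a=x_a\}$.

5) Return $T$ and the prices
$$\lambda_a=v(a)\ \text{ for tested }a,\qquad\lambda_a=\frac1{200}\sum_{t:\,a\in C_t}w(t)\ \text{ for }a\in U.$$

All choices follow a fixed rule that depends on $R$ only through earlier tests.

**Algorithm 2** (placement)

1) If $k\le p/2$ or $F_1=0$, return a best single element with its best schedules.

2) Set $\mathcal X=\{x\in[0,1]^N:x(N)\le k/2\}$, $L=(16pmn^2)^2$, $\eta=1/(mnF_1\sqrt L)$ and $x^1=0$.

3) For $\tau=1,\dots,L$, draw $R^\tau$ from $x^\tau$ and run Algorithm 1 on this draw in every state. Let $\Phi^\tau$ be the mean value of the schedules and $\lambda^\tau$ the mean price vector. Let $x^{\tau+1}$ be the projection of $x^\tau+\eta\lambda^\tau$ onto $\mathcal X$.

4) Among the rounds with $|R^\tau|\le k$, choose one with largest $\Phi^\tau$ and return $R^\tau$ with its schedules. If there is no such round, return $\emptyset$.

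### B. Performance analysis

Let $G$ be the schedule after line 2 of Algorithm 1. Unless stated otherwise, all other symbols refer to the end of the run. Put $J=w(A)-w(G)$. An execution deletes at most $0.8$ times the weight it inserts, so

$$w(T)\ge w(G)+J/5,\qquad w(G\setminus T)\le4J/5.\tag{8}$$

The first lemma explains the scale $\sqrt p$. Its count of pairs that agree in two colors is a weighted relative of the double counting of Alon and Alweiss [16, Prop. 4.2].

**Lemma 4.** Every set $C_t$ satisfies $x(C_t)\le1600$.

**Proof:** Let $(\mu,y)$ be the optimum in line 4. Since $x(C_t)\le y(K_t)\le p\mu$, it suffices to show $\mu\le64d$. Suppose not. No pair move is available, so $y(P(a))\le x(P(a))<d<\mu/64$ for all $a\in K_t$.

Draw $a,b$ independently from the distribution $y/(s\mu)$, and put $X=X(a,b)$. By (6) and (7),

$$s\,\mathbb EX\ge p-6h-\tfrac1{32}\ge0.95p,\qquad s\,\mathbb E[X(X-1)]\le p/2.\tag{9}$$

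Let $q_j$ be the distribution of $\chi_j(a)$, and let $q_{jl}$ be that of $(\chi_j(a),\chi_l(a))$. By (5), the entries of $q_j$ are at most $1/s$. Hence $\|q_j\|_2^2\le1/s$, and the random variable $\gamma_j=s\,q_j(\chi_j(a))$ lies in $[0,1]$. For $j\ne l$, the Cauchy–Schwarz inequality gives

$$\mathbb E\gamma_j+\mathbb E\gamma_l-1\le\mathbb E[\gamma_j\gamma_l]=s^2\sum_{c,c'}q_{jl}(c,c')q_j(c)q_l(c')\le s\|q_{jl}\|_2.$$

Since $\sum_j\mathbb E\gamma_j=s\,\mathbb EX$, the left side averages to at least $0.9$ over ordered pairs $j\ne l$. By convexity of the square,

$$s\,\mathbb E[X(X-1)]=s\sum_{j\ne l}\|q_{jl}\|_2^2\ge\frac{0.81p(p-1)}s>\frac p2.$$

This contradicts (9). □

**Lemma 5.** $\mathbb E\langle\lambda,x\rangle\le9\,\mathbb Ew(T)+(2+p/25)\,\mathbb EJ$.

**Proof:** By Lemma 4, the untested elements contribute at most $8w(T)$ to $\langle\lambda,x\rangle$.

Charge each test of an element $a$ the amount $x_av(a)$, with $v(a)$ evaluated at the time of the test. Marginals only decrease, so the charge is at least $x_a\lambda_a$. Given all earlier tests, $a$ is present with probability $x_a$. There are three kinds of test.

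- In line 2, a present element adds $v(a)$ to $w(G)$. These charges total $\mathbb Ew(G)\le\mathbb Ew(T)$ in expectation.
- In a single move or a partner test, a present element adds at least its own marginal to $J$. These charges total at most $\mathbb EJ$ in expectation.
- A pair move that starts by testing $a$ adds at least $v(a)$ to $J$ with probability at least $x_a(1-e^{-d})\ge x_ad/(1+d)$. The charges of these first tests total at most $(1+1/d)\mathbb EJ$ in expectation.

Adding the four contributions proves the lemma. □

The next statement holds for every outcome of $R$. It is proved in the Appendix.

**Lemma 6.** Every $O\in\mathcal I$ with $O\subseteq U$ satisfies

$$f(O\mid A)\le\lambda(O)+(p-h/200)\,w(T)-pJ/10.$$

These lemmas give a guarantee for one state.

**Theorem 1.** Put $\beta=p+19-h/200$. For every $x\in[0,1]^N$ and $O\in\mathcal I$, Algorithm 1 satisfies

$$f(O)\le\beta\,\mathbb Ef(T)+\mathbb E\big[\lambda(O)-2\langle\lambda,x\rangle\big].$$

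**Proof:** Monotonicity and submodularity give $f(O)\le f(A)+\lambda(O\setminus U)+f(O\cap U\mid A)$. By (4) and (8), $f(A)\le w(T)+J$. Lemma 6 then yields

$$f(O)\le\lambda(O)+(p+1-h/200)\,w(T)+(1-p/10)J.$$

Take expectations and add twice the inequality of Lemma 5. The coefficient of $\mathbb Ew(T)$ becomes $\beta$, and that of $\mathbb EJ$ becomes $5-p/50<0$. Finally, $w(T)\le f(T)$. □

The main guarantee follows.

**Theorem 2.** For $p\ge10^6$, Algorithm 2 returns a placement $S$ with $|S|\le k$ and schedules $T_i\subseteq S$, $T_i\in\mathcal I_i$, such that

$$\mathbb E\Big[\frac1m\sum_{i=1}^mf_i(T_i)\Big]\ge\frac{F(S^*)}{p+20-\sqrt p/4800}.$$

**Proof:** If the algorithm stops in line 1, then (1) gives $F_1\ge2F(S^*)/p$, which suffices. Assume now that $k>p/2$ and $F_1>0$.

Condition on $x^\tau$ and apply Theorem 1 to the optimal schedule of each state. These schedules lie in $S^*$, and prices are nonnegative. With $x^*=\frac12\mathbf 1_{S^*}\in\mathcal X$, averaging over the states gives

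$$F(S^*)\le\beta\,\mathbb E\Phi^\tau+2\,\mathbb E\langle\lambda^\tau,x^*-x^\tau\rangle.$$

A feasible singleton has value at most $mF_1$ in any state, so every price is at most $mnF_1$. Lemma 1 therefore bounds $\sum_\tau\langle\lambda^\tau,x^*-x^\tau\rangle$ by $mn^2F_1\sqrt L$. Using (1) and the choice of $L$,

$$\frac1L\sum_\tau\mathbb E\Phi^\tau\ge\Big(1-\frac1{8p}\Big)\frac{F(S^*)}\beta.\tag{10}$$

It remains to remove the rounds that exceed the budget. We have $\mathbb E2^{|R^\tau|}\le e^{k/2}$, and $z\le k2^{z-k}$ for integers $z>k$. Since $\Phi^\tau\le|R^\tau|F_1$ and $k>p/2\ge5\cdot10^5$,

$$\mathbb E\big[\Phi^\tau\mathbf 1_{|R^\tau|>k}\big]\le k\Big(\frac{\sqrt e}2\Big)^kF_1\le\frac{F_1}{32k^2}\le\frac{F(S^*)}{8p^2}.$$

The returned value is at least the average of $\Phi^\tau\mathbf 1_{|R^\tau|\le k}$ over the rounds. By (10) and $\beta\le1.1p$, its expectation is at least

$$\Big(1-\frac1{3p}\Big)\frac{F(S^*)}\beta\ge\frac{F(S^*)}{\beta+1/2}.$$

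Finally, $h\ge\sqrt p/24-1$ gives $\beta+1/2\le p+20-\sqrt p/4800$. □

**Corollary 1.** For $p\ge10^{10}$, this guarantee exceeds $1/p$. It therefore exceeds (2) for every $\kappa$, and it exceeds (3) at $\kappa_1=1$ even when $\mathrm{err}=0$.

**Proof:** Here $\sqrt p/4800>20$, and $\alpha_{p+1}<\alpha_p<1/p$. □

**Theorem 3.** Algorithm 2 runs in time polynomial in $n$, $m$, $p$ and the encoding length of the function values.

**Proof:** Every iteration of lines 2 and 3 of Algorithm 1 tests a new element, so there are at most $n$ iterations. Each finite $c_j(Q,Z)$ is attained by a set of at most two elements and can be found by enumeration. Line 4 solves at most $n$ linear programs, each with $O(np)$ constraints. Algorithm 2 makes $mL$ calls to this routine.

Each projection subtracts a common shift and clips to $[0,1]$. The shift is zero or solves a linear equation with an integer coefficient at most $n$, so encoding lengths stay polynomial. □

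## IV. Performance Limit

### A. Incompatible groups from few matroids

The hard instances use many groups of elements such that each group is feasible, while any two elements of different groups conflict. Kleinberg and Weinberg [17] used such systems for prophet inequalities. The least number of partition matroids that realizes them is a product dimension [16], and Fotakis et al. [18] show that it is $q^{1+o(1)}$ for $q^q$ groups of size $q$.

We need only polynomially many groups, but can afford only $(1+o(1))q$ matroids. The last step of the construction, from covering differences to colorings, is that of [16, Prop. 1.2]. Notation in this section is independent of Section III.

**Lemma 7.** Let $r$ be a prime power and $p\ge r^7+18r^6$. There are sets $W,Z$ with $|W|=r^{16}$ and $|Z|=r^7$, and maps $\chi_1,\dots,\chi_p:W\times Z\to Z$, with the following property. Two pairs $(\omega,z)$ and $(\omega',z')$ have different images under every $\chi_l$ if and only if $\omega=\omega'$ and $z\ne z'$.

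**Proof:** Let $\mathbb F=\mathbb F_r$ and $\mathbb K=\mathbb F_{r^4}$, and identify $\mathbb K$ with $\mathbb F^4$ as a vector space. Let $\mathrm{tr}:\mathbb K\to\mathbb F$ be a nonzero linear form. Put $W=\mathbb K^4$ and $Z=\mathbb K\times\mathbb F^3$. For $\omega\in W$, let $\omega_{ij}\in\mathbb F$ be the $j$-th coordinate of $\omega_i\in\mathbb K$. We define two families of $\mathbb F$-linear maps $W\to Z$.

*First family.* For each one-dimensional subspace of $\mathbb K$, fix a generator $u$ and a linear bijection $\psi_u:\mathbb K\to\mathbb Fu\times\mathbb F^3$. Put

$$\phi_u(\omega)=\big(\mathrm{tr}(\omega_1/u),\dots,\mathrm{tr}(\omega_4/u)\big)\in\mathbb F^4=\mathbb K.$$

Take the maps $\omega\mapsto\psi_u(\gamma\,\phi_u(\omega))$ for all $\gamma\in\mathbb K$. Their number is at most $(r^3+r^2+r+1)r^4\le r^7+2r^6$.

*Second family.* Let $\Omega=\{0\}\cup\{\gamma\ne0:\mathrm{tr}(1/\gamma)=0\}$, a subset of $\mathbb K$ of size $r^3$. Take the maps $\omega\mapsto(\gamma\omega_i,\ \omega_{ij}y)$ for all $i,j\le4$, $\gamma\in\Omega$ and $y\in\mathbb F^3$. Their number is at most $16r^6$.

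We claim that every $\omega\ne0$ is sent to every $(a,b)\in Z$ by one of these maps. If $a\ne0$ and the generator $u$ of $\mathbb Fa$ has $\phi_u(\omega)\ne0$, the first family sends $\omega$ to all of $\mathbb Fu\times\mathbb F^3$. Otherwise, choose $\omega_{ij}\ne0$. Then either $a=0$ or $\mathrm{tr}(\omega_i/a)=0$, so $\gamma=a/\omega_i$ lies in $\Omega$. The second family works with this $\gamma$ and $y=b/\omega_{ij}$.

List the maps as $\Lambda_1,\dots,\Lambda_p$, with repetitions if needed, and put $\chi_l(\omega,z)=z-\Lambda_l(\omega)$. If $\omega=\omega'$, the images differ exactly when $z\ne z'$. If $\omega\ne\omega'$, some $l$ has $\Lambda_l(\omega-\omega')=z-z'$, and the images under $\chi_l$ coincide. □

### B. Hardness of approximation

The reduction follows the label cover scheme of Feige [19], in the form used in [12].

**Theorem 4.** Fix a prime power $r$ and $p\ge r^7+18r^6$. It is NP-hard to distinguish $F(S^*)=r^7$ from $F(S^*)\le1+3/r$. This holds even when all states share the same $p$ partition matroids and every sub-function is modular with weights in $\{0,1\}$.

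**Proof:** Put $q=r^7$, $D=r^{16}$, $K=2p$ and $\delta=1/(rqD)$. Take an instance from Lemma 2. For each hyperedge $E$, fix a bijection $z_E:E\to Z$.

*Construction.* The ground set is $V\times\Sigma\times[K]^p$, and the budget is $k=|V|K^p$. Matroid $l$ allows at most one element $(v,a,c)$ for each value of $c_l$.

There is one state for every triple $(E,g,\iota)$, where $E\in\mathcal E$, $g:\Sigma'\to W$, and $\iota=(\iota_1,\dots,\iota_p)$ consists of injections $Z\to[K]$. This gives a constant number of states per hyperedge. In such a state, a pair $(v,a)$ with $v\in E$ has *type*

$$\xi=\big(g(\pi_{E,v}(a)),\,z_E(v)\big).$$

The element $(v,a,c)$ has weight one if $c_l=\iota_l(\chi_l(\xi))$ for all $l$. All other elements have weight zero.

By Lemma 7, two elements of weight one can be scheduled together exactly when they have different vertices and the same value $g(\pi_{E,v}(a))$. In particular, no state has value above $q$.

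*YES case.* Let $\sigma$ strongly satisfy all hyperedges, and place all $k$ elements of the form $(v,\sigma(v),c)$. Every state then has $q$ pairwise compatible elements of weight one. Thus $F(S^*)=q$.

*NO case.* Fix $S$ with $|S|\le k$, and define

$$\rho(v,a)=K^{-p}\,|\{c:(v,a,c)\in S\}|,\qquad\rho(v)=\sum_a\rho(v,a),\qquad\rho(E)=\sum_{v\in E}\rho(v).$$

By regularity, the average of $\rho(E)$ is at most $q$. Label the vertices independently, giving $v$ the label $a$ with probability $\rho(v,a)/\rho(v)$, or arbitrarily if $\rho(v)=0$. Let $\delta_E$ be the probability that $E$ is weakly satisfied. The average of $\delta_E$ is at most $\delta$.

Fix $E$, choose $g$ and $\iota$ uniformly, and let $\nu$ be the value of $S$ in that state. Then $\nu(\nu-1)$ is at most the number of ordered compatible pairs of weight-one elements of $S$.

Consider $(v,a)$ and $(v',a')$ with distinct $v,v'\in E$. Their $g$-values agree with probability $1$ if $\pi_{E,v}(a)=\pi_{E,v'}(a')$, and with probability $1/D$ otherwise. Given agreement, their weight-one vectors $(c,c')$ are uniform over the pairs that differ in every coordinate. Each such pair has probability $(K(K-1))^{-p}\le2K^{-2p}$. So both elements lie in $S$ with conditional probability at most $2\rho(v,a)\rho(v',a')$.

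For fixed $v\ne v'$, the sum of $\rho(v,a)\rho(v',a')$ over labels with equal projections is at most $\rho(v)\rho(v')\delta_E$. Summing over all pairs gives

$$\mathbb E[\nu(\nu-1)]\le2\rho(E)^2(1/D+\delta_E).$$

If $\delta_E\le1/D$, then $\mathbb E\nu\le1+\sqrt{\mathbb E[\nu(\nu-1)]}\le1+2\rho(E)/\sqrt D$. By Markov's inequality, the other hyperedges form a fraction at most $\delta D$. Therefore

$$F(S)\le1+2q/\sqrt D+q\delta D=1+3/r.\qquad\square$$

**Corollary 2.** Let $\alpha^*(p,\kappa)$ be the supremum of the expected guarantees of randomized polynomial-time algorithms for TSSO with $p$ matroids and curvature at most $\kappa$. Unless NP = RP, all sufficiently large $p$ and all $\kappa\in[0,1]$ satisfy

$$\frac1{p+20-\sqrt p/4800}\le\alpha^*(p,\kappa)<\frac1{p-p^{0.94}}.$$

**Proof:** The lower bound follows from Theorems 2 and 3. For the upper bound, apply Lemma 3 with $z=p^{1/7}-3$ to obtain a prime $r$. Then $r^7+18r^6\le(r+3)^7\le p$, and for large $p$,

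$$\frac{r^7}{1+3/r}=p-O\big(p^{1-0.475/7}\big)>p-p^{0.94}.$$

The instances of Theorem 4 have curvature zero. An algorithm with expected guarantee above $(1+3/r)/r^7$ returns a value above $1+3/r$ with constant probability on YES instances, and never on NO instances. This would give NP = RP. □

### C. Comparison with other strategies

Table I collects the worst-case bounds.

**TABLE I. Bounds for TSSO with $p$ matroids, for large $p$**

| Source | Type | Ratio |
|---|---|---|
| Yang et al. [4] | guarantee | $\alpha_{p+1}<1/(p+1)$ |
| Li et al. [5] | guarantee | $(1-\kappa)\alpha_p+\kappa\alpha_{p+1}<1/p$ |
| Theorem 2 | guarantee | $1/(p-\Omega(\sqrt p))$ |
| Corollary 2 | limit | $1/(p-p^{0.94})$ |
| Lee et al. [10] | limit | about $12/p$ |

Theorem 4 also shows that the error term in (3) cannot be dropped. For modular sub-functions, (3) equals $1+\mathrm{err}$. Unless P = NP, any valid bound of this form for a deterministic polynomial-time algorithm has $\mathrm{err}\le-1+(1+o(1))/p$ on some instances.

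## V. Conclusion

This work determined the leading term of the optimal guarantee for TSSO with many matroid constraints. Testing a random placement and pricing the missed exchanges gives $1/(p-\Omega(\sqrt p))$ for all monotone submodular sub-functions, while $1/(p-p^{0.94})$ is NP-hard even for modular ones. The exact second-order exponent, and an improvement for small $p\ge2$, are not settled here.

## Appendix: Proof of Lemma 6

We begin with an ordered form of the classical base exchange property.

**Lemma A1.** Let $T$ and $O$ be disjoint independent sets of a matroid, with $T$ linearly ordered. There is an injective partial map $\pi:O\to T$ such that:

1) if $\pi(o)=t$, then $T-t+o$ is independent;

2) for every prefix $Z$ of $T$, the set $Z\cup(O\setminus\pi^{-1}(Z))$ is independent.

**Proof:** Process $T$ in order. Suppose 2) holds for $Z$, and let $t$ be the next element. If adding $t$ to the set in 2) keeps it independent, assign nothing to $t$.

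Otherwise a unique circuit $C\ni t$ appears. Since $t\notin\mathrm{cl}(T-t)$, some $o\in C-t$ lies outside $\mathrm{cl}(T-t)$. This $o$ is an unassigned element of $O$. Setting $\pi(o)=t$ gives 1), and gives 2) for $Z+t$. □

Now fix a completed run and a set $O\in\mathcal I$ with $O\subseteq U$. Order $O$ arbitrarily, and put

$$u(o)=f(o\mid A\cup O_{<o})\le v(o),\qquad\Gamma=p\,w(T)-u(O).$$

Note that $u(O)=f(O\mid A)$. Auxiliary weights on the competing solution are also used in [8].

Order $T$ by nonincreasing weight, so that each $T_\theta$ is a prefix. Let $\pi_j$ be the map of Lemma A1 for $M_j$. Put $\theta_j(o)=w(\pi_j(o))$, or $0$ if $\pi_j(o)$ is undefined. Lemma A1 gives

$$c_j(\{o\},Z)\le\theta_j(o)\ \text{ for all }Z\subseteq T,\qquad c_j(\{o\},T-t)=0\ \text{ if }\pi_j(o)=t.\tag{11}$$

Choose an index $j(o)$ that maximizes $\theta_j(o)$, and put

$$\bar\theta(o)=\theta_{j(o)}(o),\qquad\ell(o)=\sum_{j\ne j(o)}\theta_j(o).$$

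For $t\in T$, let $O_t=\{o:\pi_{j(o)}(o)=t\}$. These sets are disjoint, and $|O_t|\le p$ by injectivity. Define

$$\sigma_t=p\,w(t)-\sum_{o\in O_t}\min\{u(o),w(t)\}\ge0.$$

**Lemma A2.** $\Gamma\ge pJ/5$ and $\sum_{t\in T}(\sigma_t+\ell(O_t))\le10\Gamma$.

**Proof:** Let $o\in O$ and $0<\theta\le u(o)$. The weights inserted in line 2 are nonincreasing, so the schedule equals $G_\theta$ at some time. The element $o$ is never tested, and its marginal is always at least $\theta$. If $G_\theta+o$ were feasible, line 2 would go on to insert another element of weight at least $\theta$, which is impossible. Hence $o\in\mathrm{cl}_j(G_\theta)$ for some $j$.

Since $O$ is independent in each matroid, at most $p|G_\theta|$ of its elements have $u(o)\ge\theta$. Integrating over $\theta>0$ gives $u(O)\le p\,w(G)$. With (8), this proves $\Gamma\ge pJ/5$.

Next, let $Q_j$ consist of the $o\in O\cap\mathrm{cl}_j(G_\theta)$ with $\bar\theta(o)<\theta$. By Lemma A1, $T_\theta\cup Q_j$ is independent in $M_j$. It lies in $\mathrm{cl}_j(T_\theta\cup G_\theta)$, so $|Q_j|\le|G_\theta\setminus T|$. Thus at most $p|G_\theta\setminus T|$ elements satisfy $\bar\theta(o)<\theta\le u(o)$. Integrating and using (8),

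$$\sum_o\max\{u(o)-\bar\theta(o),0\}\le p\,w(G\setminus T)\le4pJ/5\le4\Gamma.$$

Consequently,

$$\sum_t\sigma_t=p\,w(T)-\sum_o\min\{u(o),\bar\theta(o)\}\le5\Gamma.$$

Finally, injectivity of the $\pi_j$ gives $\ell(O)\le p\,w(T)-\sum_o\bar\theta(o)\le\sum_t\sigma_t$. □

Call $t\in T$ *tight* if $w(t)>0$ and $\sigma_t+\ell(O_t)\le h\,w(t)/10$.

**Lemma A3.** If $t$ is tight, then $|C_t\cap O|\ge h$.

**Proof:** Rescale $f$ so that $w(t)=1$, and let

$$O'_t=\{o\in O_t:u(o)\ge0.9,\ \ell(o)<0.1\}.$$

The quantity $\sigma_t+\ell(O_t)$ is at least $(p-|O_t|)+0.1|O_t\setminus O'_t|$. Tightness therefore gives $|O'_t|\ge p-h$. By (11), $O'_t\subseteq K_t$.

Suppose $|C_t\cap O|<h$, and choose $B\subseteq O'_t\setminus C_t$ with $|B|=s$. We show that $(1,\mathbf 1_B)\in\mathcal C_t$. No coordinate of $B$ is saturated in line 4, so adding a small multiple of this point would increase $\mu$, contradicting optimality.

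*Step 1: independence.* For $0<\theta\le0.1$, put $B_{j,\theta}=B\setminus\pi_j^{-1}(T_\theta-t)$. We claim that

$$(T_\theta-t)\cup B_{j,\theta}\ \text{ is independent in }M_j.\tag{12}$$

By Lemma A1, $I=T_\theta\cup(B\setminus\pi_j^{-1}(T_\theta))$ is independent. This proves (12) unless some $o\in B$ has $\pi_j(o)=t$. In that case $j=j(o)$, because $\ell(o)<0.1$.

If $o\notin\mathrm{cl}_j(T_{0.1})$, then $c_j(\{o\},T)<0.1$. By (11), $\mathrm{cost}(\{o\})<0.2<0.8v(o)$, so a single move would still be available. Hence $o\in\mathrm{cl}_j(T_{0.1})\subseteq\mathrm{cl}_j(T_\theta)$. Lemma A1 also gives $o\notin\mathrm{cl}_j(T_\theta-t)$. Thus $T_\theta-t+o$ and $T_\theta$ have the same closure, and $I-t+o$ is independent. This is (12).

At $\theta=0.1$, (12) says that $H_t\cup B$ is independent in every $M_j$. So the elements of $B$ have distinct $j$-th colors for each $j$, which proves (5).

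*Step 2: total conflict with one element.* Fix $a\in K_t$. Call $b\in B$ *hit* if $X(a,b)\ge1$, and let $p-Y$ be the number of hit elements. Let $z_j(b)$ be the length of the initial interval

$$\{\theta\in(0,0.1]:b\in\mathrm{cl}_j(T_\theta-t+a)\},$$

and put $z(b)=\sum_jz_j(b)$.

By (12), the closure above contains at most one element of $B_{j,\theta}$. Every $b\in B\setminus B_{j,\theta}$ has $j\ne j(b)$ and $\theta_j(b)\ge\theta$. Integrating over $\theta$ and summing over $j$ gives

$$z(B)\le0.1p+\ell(B)\le0.1(p+h).$$

Each hit element has $z(b)\ge0.1$. Hence at most $(Y+h)/2$ elements that are not hit have $z(b)>0.2$.

*Step 3: cost of a pair.* Suppose $b\in B$ is not hit, and fix $j$. Since $b\notin\mathrm{cl}_j(H_t)$ and $\chi_j(b)\ne\chi_j(a)$, we have $b\notin\mathrm{cl}_j(H_t+a)$.

Take the independent subset of $T-t+a$ that realizes $c_j(\{a\},T-t)$, and add $b$. If a circuit appears, it contains an element of $T$ of weight below $0.1$. Let $t'$ be its lightest element in $T$. Then $b\in\mathrm{cl}_j(T_\theta-t+a)$ for all $0<\theta\le w(t')$, so $w(t')\le z_j(b)$. Deleting $t'$ restores independence. Summing over $j$,

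$$\mathrm{cost}(\{a,b\})\le1+c(\{a\},T-t)+z(b)<1.1+z(b).\tag{13}$$

*Step 4: value of a pair.* The singleton $\{a\}$ has cost below $1.1$ and is not profitable, so $v(a)<1.375$. Moreover,

$$\sum_{o\in O}\big[u(o)-f(o\mid(A+a)\cup O_{<o})\big]=f(O\mid A)-f(O\mid A+a)\le v(a).$$

Every term on the left is nonnegative, and each $b\in B$ with $f(b\mid A+a)<0.8$ contributes more than $0.1$. There are therefore at most $13$ such elements. Every other $b\in B$ has $f(\{a,b\}\mid A)\ge1.7$.

*Step 5: counting.* Suppose $b$ is not hit, has $z(b)\le0.2$, and is not among these $13$ exceptions. By (13), $\mathrm{cost}(\{a,b\})<1.3<0.8\cdot1.7$, so $b\in P(a)$. With $g=|B\cap P(a)|$, we obtain

$$p-2h=|B|\le(p-Y)+(Y+h)/2+13+g.$$

Thus $Y\le5h+26+2g\le6h+2g$. Since $\sum_{b\in B}X(a,b)\ge p-Y$, this proves (6).

Because colors are distinct on $B$, we have $\sum_{b\in B}X(a,b)\le p$. The sum of $X(a,b)-1$ over hit elements is therefore at most $Y$. Using $X(X-1)\le2(X-1)^2$ for integers $X\ge1$,

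$$\sum_{b\in B}X(a,b)\big(X(a,b)-1\big)\le2Y^2\le144h^2+16g^2\le p/4+16pg.$$

This is (7), so $(1,\mathbf 1_B)\in\mathcal C_t$. □

**Proof of Lemma 6:** Let $T^\circ$ be the set of tight elements. Lemma A2 gives $\Gamma\ge\frac h{100}w(T\setminus T^\circ)$ and $\Gamma\ge pJ/5$. Averaging the two bounds,

$$\Gamma\ge\frac h{200}w(T\setminus T^\circ)+\frac{pJ}{10}.$$

Lemma A3 gives $\lambda(O)\ge\frac h{200}w(T^\circ)$. Adding these inequalities and substituting $\Gamma=p\,w(T)-f(O\mid A)$ proves the lemma. □
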